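# The number of normal components needed to approximate a balanced Dirichlet distribution in high dimension, and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dirichlet distribution on the $d$-dimensional simplex whose parameters are at least $1$, have bounded ratios and add up to $N$. Ouimet (2022) bounded its total variation distance to one normal distribution by a multiple of $d/\sqrt N$. We determine the cost of improving on this bound with a mixture of normal distributions having arbitrary means and covariance matrices. Suppose that $d\ge N^{1/3+c}$, that the target error $\eta$ lies in $[N^{-1/c},1-c]$, and that the factor gained, $\kappa\asymp d/(\eta\sqrt N)$, exceeds every power of $\log(3/\eta)$. We then find the logarithm of the smallest number of components to first order, with its exact constant. For equal parameters, $d\log N=o(N)$ and $\kappa\le\sqrt d$, it is asymptotic to $\frac23\sqrt{d^3\log(\kappa)/N}$. In particular, one normal distribution suffices when $d^2/N\to0$, whereas every mixture of $e^{O(\sqrt d)}$ normal distributions has error tending to $1$ when $d^2/N\to\infty$.

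## 1. Introduction

Let $d\in\mathbb N$, let $a_1,\dots,a_{d+1}\ge1$ and put $N:=\sum_i a_i$. The Dirichlet distribution $\mathrm{Dir}(\boldsymbol a)$ has density

$$
\frac{\Gamma(N)}{\prod_{i=1}^{d+1}\Gamma(a_i)}\prod_{i=1}^{d+1}x_i^{a_i-1},\qquad x_1,\dots,x_d>0,\quad x_{d+1}:=1-\sum_{i=1}^dx_i>0 .
$$

We call it *balanced* when $\max_i a_i/\min_i a_i$ stays bounded. In that case,

$$
\rho:=\sum_{i=1}^{d+1}\frac1{a_i}\asymp\frac{d^2}{N}.
$$

From a local expansion of the density, Ouimet (2022, Theorem 2) derived a bound on the total variation between $\mathrm{Dir}(\boldsymbol a)$ and the normal distribution with the same first two moments. For balanced parameters, the bound has order $\sqrt\rho$.

An *$m$-mixture* is a convex combination of at most $m$ nondegenerate normal distributions. Its weights, means and covariance matrices are unrestricted. With $\|P-Q\|:=\sup_A|P(A)-Q(A)|$, define

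$$
E(m):=\inf_{M\ m\text{-mixture}}\|\mathrm{Dir}(\boldsymbol a)-M\|,
$$

and let $m_*(\eta)$ be the smallest $m$ for which some $m$-mixture is within $\eta$ of $\mathrm{Dir}(\boldsymbol a)$.

Our first aim (Theorem 1) is to find $\log m_*(\eta)$, up to a factor $1+o(1)$, when $\eta$ is much smaller than $\sqrt\rho$. We do so for balanced parameters, $d\ge N^{1/3+c}$ and errors that are at least polynomial in $1/N$. Smaller dimensions, and improvements by a factor that is only polylogarithmic in $1/\eta$, are not covered.

The answer involves the following function. For $\tau>0$, let $x(\tau)\in(0,1)$ solve $-x-\log(1-x)=\tau^2/2$, and set

$$
J(\tau):=\log\frac{\tau}{x(\tau)} .
$$

Let $G(x):=\int_0^1 2u(1-ux)^{-1}\,du$, which is increasing on $(-\infty,1)$. We have $-x-\log(1-x)=x^2G(x)/2$, so $J(\tau)=\frac12\log G(x(\tau))$. It follows that

$$
J(\tau)\sim\frac\tau3\ \ (\tau\to0),\qquad J(\tau)=\log\tau+o(1)\ \ (\tau\to\infty),\qquad J(\tau)\asymp\log(1+\tau),\qquad x(\tau)\asymp\min\{1,\tau\}. \tag{1}
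$$

Our second aim is to deduce the best error exponent for a given number of components (Section 3.1), and a sharp transition beyond the dimension threshold $d\asymp\sqrt N$ (Section 3.2).

The closest lower bound we know is due to Katsevich (2023). She showed that the rate $d/\sqrt N$ is sharp for the Laplace approximation of Dirichlet posteriors, and improved it with a skewness correction. Her lower bound concerns one specific normal distribution, and her corrected approximation is a signed measure. For finite normal mixtures, Ghosal and van der Vaart (2007) and Shen, Tokdar and Ghosal (2013) gave upper bounds for smooth targets in fixed dimension. Huix et al. (2024) gave upper bounds for mixtures with a fixed covariance. Ma, Wu and Yang (2024) determined, up to constants, the number of components needed for classes of one-dimensional Gaussian location mixtures. These works do not determine $m_*(\eta)$ in growing dimension.

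The mechanism behind the result is as follows. The left tail of a Dirichlet coordinate is lighter than a normal tail, and a mixture with positive weights cannot cancel excess tail mass. Its components must therefore be narrower than the target, by a factor $e^{-J}$ per coordinate on average, and many of them are needed to cover it. To pass from continuous to finite mixtures we use the soft covering method of Wyner (1975) and Han and Verdú (1993), in the form found in Cuff (2013).

**Remark 1.** All limits are taken as $N\to\infty$, with $d$, $\boldsymbol a$ and $\eta$ depending on $N$, and inequalities are asserted for large $N$. The positive constants $c,C$ may depend on quantities declared fixed. We write $\phi_\sigma$ for the $\mathrm{Normal}(0,\sigma^2)$ density, $\phi:=\phi_1$, and $\Phi$ for the standard normal law in the ambient dimension. For $Q=\mathrm{Normal}_n(\boldsymbol\mu,\Sigma)$, the relative entropy with respect to $\Phi$ is

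$$
\mathcal K(Q):=\tfrac12\big(|\boldsymbol\mu|^2+\operatorname{tr}\Sigma-n-\log\det\Sigma\big)\ge\tfrac12|\boldsymbol\mu|^2 .
$$

Finally, $Y_a$ is a gamma variable with shape $a$ and scale $1$, and $p_a$ is the density of $Z_a:=(Y_a-a)/\sqrt a$.

## 2. Main result

**Theorem 1.** *Fix $c_0\in(0,1)$ and assume that*

- *(H1) $\min_i a_i\ge\max\{1,\ c_0\max_i a_i\}$;*
- *(H2) $d\ge N^{1/3+c_0}$ and $N^{-1/c_0}\le\eta\le1-c_0$;*
- *(H3) $\kappa:=\sqrt\rho/\eta$ satisfies $\log\kappa/\log\log(3/\eta)\to\infty$.*

*Define $R>0$ by $e^{R^2/2}=\kappa\min\{\kappa,\sqrt d\}$. Then*

$$
\log m_*(\eta)\sim L:=\sum_{i=1}^{d+1}J\Big(\frac{R}{\sqrt{a_i}}\Big). \tag{2}
$$

*In particular, if the $a_i$ are equal and $d\log N=o(N)$, then*

$$
\log m_*(\eta)\sim\frac{R}{3}\,\frac{d^{3/2}}{\sqrt N}, \tag{3}
$$

*where $R=2\sqrt{\log\kappa}$ whenever $\kappa\le\sqrt d$.*

**Proof of Theorem 1.** We have $R\to\infty$ and $R^2=O(\log N)$, so (3) follows from (1) and (2). Put $J_i:=J(R/\sqrt{a_i})$. The $J_i$ are comparable to each other, and $J_i\ge c\log(1+R)/\sqrt{a_i}$ by (1) and concavity. Hence

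$$
\rho+\sqrt{d\rho}=o(L)\qquad\text{and}\qquad L\ge N^{c_0}. \tag{4}
$$

Fix $\varepsilon\in(0,1/144)$. Steps 1 and 2 prove the upper bound, and Steps 3 to 6 prove the lower bound.

*Step 1: reduction to independent gamma variables.* Let $P'$ be the law of independent $Y_{a_1},\dots,Y_{a_{d+1}}$, and let $M$ be an $m$-mixture on $\mathbb R^{d+1}$. Conditioning on the sum $s$ of the coordinates gives

$$
\int\|P'(\cdot\mid s)-M(\cdot\mid s)\|\,P'(ds)\le2\|P'-M\| .
$$

Keep the first $d$ coordinates and divide them by $s$. Then $P'(\cdot\mid s)$ becomes $\mathrm{Dir}(\boldsymbol a)$, and $M(\cdot\mid s)$ becomes an $m$-mixture. Thus any $m$-mixture approximation of $\bigotimes_{i\le d+1}p_{a_i}$ yields one of $\mathrm{Dir}(\boldsymbol a)$ with at most twice the error.

*Step 2: soft covering.* Let $(\mu_i,\sigma_i)$, $i\le d+1$, be independent pairs given by Proposition 1 in Appendix B. Write $U:=(\mu_i,\sigma_i)_i$, $Q_U:=\bigotimes_i\mathrm{Normal}(\mu_i,\sigma_i^2)$ and $\bar Q:=\mathbb E\,Q_U$. The squared Hellinger distance and the total variation are both subadditive over products, so

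$$
\Big\|\bar Q-\bigotimes_ip_{a_i}\Big\|\le\min\Big\{\sqrt{\varepsilon\rho}\,e^{-R^2/4},\ \varepsilon\sqrt{d\rho}\,e^{-R^2/2}\Big\}\le\sqrt\varepsilon\,\eta . \tag{5}
$$

We have $\mathcal K(Q_U)=\sum_iK_i$, where $K_i:=\log(1/\sigma_i)+(\mu_i^2+\sigma_i^2-1)/2\ge0$. Proposition 1 gives $\mathbb EK_i\le(1+2\varepsilon)J_i$.

Let $\ell:=\log^2N$. By Markov's inequality, $\mathbb P(\max_i\log(1/\sigma_i)>\ell)\le(d+1)Re^{-\ell/10}=o(\eta)$. By the symmetry of normal laws, (5) and the uniformly exponential tails of $Z_a$,

$$
\mathbb P(\max_i|\mu_i|>\ell)\le2\bar Q(\max_i|z_i|>\ell)\le2\sqrt\varepsilon\,\eta+o(\eta).
$$

Outside these two events, every $K_i$ is at most $\ell^2$. Chernoff's bound for $\sum_i\min\{K_i,\ell^2\}$ and (4) now give

$$
\mathbb P\big(\mathcal K(Q_U)>(1+3\varepsilon)L\big)\le2\sqrt\varepsilon\,\eta+o(\eta)+e^{-cL/\ell^2}\le3\sqrt\varepsilon\,\eta .
$$

Draw $X$ from $Q_U$. Given $U$, the variable $\log(dQ_U/d\Phi)(X)$ is a Gaussian polynomial of degree two. By Lemma 4, its mean is $\mathcal K(Q_U)$ and its variance is at most $2R^2\mathcal K(Q_U)$. Such polynomials satisfy $\|\cdot\|_k\le(k-1)\|\cdot\|_2$ for $k\ge2$ (Janson, 1997, Theorem 5.10). The variable therefore exceeds its mean by more than $e\ell R\sqrt{2\mathcal K(Q_U)}$ with probability at most $e^{-\ell}$. Markov's inequality also gives $\mathbb P((d\Phi/d\bar Q)(X)>e^\ell)\le e^{-\ell}$. With $t:=(1+4\varepsilon)L$, we conclude that

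$$
\pi_t:=\mathbb P\big((dQ_U/d\bar Q)(X)>e^t\big)\le4\sqrt\varepsilon\,\eta .
$$

Take independent copies $U_1,\dots,U_m$ of $U$, where $m:=\lceil e^{(1+5\varepsilon)L}\rceil$. Let $q_U$ and $\bar q$ be the densities of $Q_U$ and $\bar Q$. The part $q_U\mathbf 1\{q_U\le e^t\bar q\}$ has pointwise variance at most $e^t\bar q^{\,2}$, and the rest of $q_U$ has expected mass $\pi_t$. Hence

$$
\mathbb E\Big\|\frac1m\sum_{j=1}^mQ_{U_j}-\bar Q\Big\|\le\pi_t+\frac12\sqrt{e^t/m}\le5\sqrt\varepsilon\,\eta .
$$

By (5) and Step 1, some $m$-mixture is within $12\sqrt\varepsilon\,\eta\le\eta$ of $\mathrm{Dir}(\boldsymbol a)$. This proves the upper bound.

*Step 3: a statistic that detects wide components.* Let $P$ be the law of $z:=((NX_i-a_i)/\sqrt{a_i})_{i\le d}$ for $X\sim\mathrm{Dir}(\boldsymbol a)$. Suppose that $\|P-M\|\le\eta$ for an $m$-mixture $M$ with components $Q_1,\dots,Q_m$. We may assume that $\log m\le L$. Set

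$$
\omega:=R\log(3/\eta),\qquad\beta:=\omega^{-7}e^{R^2/4},\qquad T:=2\sqrt{\log\beta},\qquad\Delta:=\beta\sqrt d+\beta^2 .
$$

Then $R\le\omega\le\log^2N$ and $e^{-\omega}=o(\eta)$. By (H3), $\log\omega=o(R^2)$, so $T\sim R$. Since $e^{R^2/4}\le\kappa$ and $e^{R^2/2}\le\kappa\sqrt d$,

$$
\eta\,\omega^6\Delta\le2\sqrt{d\rho}=o(L). \tag{6}
$$

Let $s_i:=e^{-(1-\varepsilon)J_i}$. By (1),

$$
R^2s_i^2\ge a_i\,x(R/\sqrt{a_i})^2\ge c\min\{R^2,a_i\}\ge c . \tag{7}
$$

Consider the probability density $w(t):=2\sin^2(\pi(T-t))\mathbf 1_{[T-1,T]}(t)$. Put $w_1:=\int tw(t)\,dt\sim R$ and $w_2:=\int(t^2-1)w(t)\,dt\sim R^2$, and define

$$
e_i(u):=\sqrt{\frac{w(-u/s_i)}{\phi(u/s_i)}},\qquad\bar e_i:=\int e_i^2\,p_{a_i}=\int w(t)\frac{s_i\,p_{a_i}(-s_it)}{\phi(t)}\,dt .
$$

The function $e_i$ is bounded by $C\beta$ and is $CR^2\beta$-Lipschitz. Lemma 2 shows that $\bar e_i\le1$. Our statistic is

$$
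F(z):=\frac1{w_2}\sum_{i=1}^d\Big\{e_i(z_i)^2-\bar e_i+\frac{w_1z_i}{s_i}\Big\}-\frac{|z|^2-d}{2}.
$$

Let $Q=\mathrm{Normal}_d(\boldsymbol\mu,\Sigma)$ with $\Sigma\preceq RI$, and write $\sigma_i^2:=\Sigma_{ii}$. By (7), $\sigma_i^2/s_i^2\le CR^3$, so Lemma 5 applies and yields

$$
\mathbb E_Q\,e_i(z_i)^2=\int w(t)\frac{\phi_{\sigma_i/s_i}(t+\mu_i/s_i)}{\phi(t)}\,dt\ge1+w_2\log\frac{\sigma_i}{s_i}-\frac{w_1\mu_i}{s_i}-\frac{\mu_i^2}{2s_i^2}.
$$

Summing over $i$ and using Hadamard's inequality $\det\Sigma\le\prod_i\sigma_i^2$, we obtain

$$
\mathbb E_QF\ge(1-\varepsilon)\sum_{i=1}^dJ_i-\mathcal K(Q)-\frac{|\boldsymbol\mu|^2}{2w_2\min_is_i^2}. \tag{8}
$$

*Step 4: estimates under $P$.* We have $\mathbb E_Pz_i=0$ and $\mathbb E_Pz_i^2=(N-a_i)/(N+1)$. Lemma 3 gives $\mathbb E_Pe_i(z_i)^2\le\bar e_i+C/d$. Therefore

$$
\mathbb E_PF\le C . \tag{9}
$$

Next apply (18) with $k=\omega$. For the functions $e_i^2-\bar e_i$, use $\int e_i^{2k}p_{a_i}\le(C\beta^2)^{k-1}$ and $(d\beta^{2k-2})^{1/k}\le\Delta$. For polynomials, use $\|Z_a\|_k\le Ck$, which holds because $Z_a$ is log-concave and standardized. We obtain

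$$
\|F\|_{L^\omega(P)}\le C\omega^3\Delta . \tag{10}
$$

The same moment bounds and Markov's inequality provide a set $A_0$ with $P(A_0^c)\le4e^{-\omega}$ on which

$$
|F|\le C\omega^3\Delta,\qquad\sum_ie_i(z_i)^2\le d+C\omega\Delta,\qquad|z|^2\le2d,\qquad\sum_i\frac{z_i^3-3z_i}{3\sqrt{a_i}}\le\rho+C\omega^4\sqrt\rho .
$$

The last inequality uses $\mathbb EZ_a^3=2/\sqrt a$. By Lemmas 1 and 3 and by (4), we have on $A_0$

$$
\log\frac{dP}{d\Phi}\le L_1:=\log(C\sqrt d)+3\rho+C\omega^4\sqrt\rho=o(L).
$$

*Step 5: the useful components have small relative entropy.* Write $Q_j=\mathrm{Normal}_d(\boldsymbol\mu_j,\Sigma_j)$. Let $H_j$ be the span of the eigenvectors of $\Sigma_j$ with eigenvalues above $R$, and let $\Sigma_j'$ be obtained by lowering those eigenvalues to $R$. Let $\boldsymbol\mu_j'$ be the projection of $\boldsymbol\mu_j$ on $H_j^\perp$. Then $Q_j$ is an average of the laws

$$
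Q_{j,v}:=\mathrm{Normal}_d(\boldsymbol\mu_j'+v,\Sigma_j'),\qquad v\in H_j,
$$

so $M$ is an average over pairs $(j,v)$. Put $L_2:=\log m+L_1+\omega$ and

$$
A:=A_0\cap\bigcap_{j=1}^m\Big\{\log\frac{dQ_{j,0}}{d\Phi}\le L_2\Big\}.
$$

Each of the $m$ sets removed from $A_0$ has $\Phi$-measure at most $e^{-L_2}$. Thus $P(A^c)\le4e^{-\omega}+me^{L_1-L_2}=o(\eta)$, and $M(A^c)\le(1+o(1))\eta$.

Call $Q_{j,v}$ *useful* if $Q_{j,v}(A)\ge1/R$. The other laws have total weight at most $(1+o(1))\eta<1$. Discarding them and renormalizing gives an average $M'$ of useful laws with $\|M'-P\|\le3\eta$.

For a useful $Q$, Lemma 4 and Chebyshev's inequality give

$$
(1-1/R)\,\mathcal K(Q)\le L_2+R\sqrt{2\mathcal K(Q)}\le L_2+\mathcal K(Q)/R+R^3 .
$$

Consequently, uniformly over useful laws,

$$
\mathcal K(Q)\le\log m+o(L). \tag{11}
$$

*Step 6: comparison of means.* Let $Q$ be useful, with mean $\boldsymbol\mu$, and let $h(z):=\operatorname{dist}(z,A)$. The covariance of $Q$ is at most $RI$. The Gaussian Poincaré and concentration inequalities therefore give $\operatorname{Var}_Qh\le R$ and $\|h-\mathbb E_Qh\|_{L^{2\omega}(Q)}\le C\sqrt{R\omega}$. Since $Q(h=0)\ge1/R$, it follows that $\mathbb E_Qh\le R$ and $\|h\|_{L^{2\omega}(Q)}\le C\omega$.

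In particular, $|\boldsymbol\mu|\le\sqrt{2d}+R$. Together with (11), this gives $|\boldsymbol\mu|^2\le C\min\{d,L\}$. By (7), the last term of (8) is then $O(L/R^2+\rho)=o(L)$. Averaging (8) over useful laws, we get

$$
\mathbb E_{M'}F\ge(1-\varepsilon)L-\log m-o(L). \tag{12}
$$

The bounds that define $A_0$ and the Lipschitz property of the $e_i$ imply $|F|\le C\omega^4\Delta(1+h^2)$ everywhere. Hence $\|F\|_{L^\omega(M')}\le C\omega^6\Delta$. Hölder's inequality, (6), (10) and $\eta^{-1/\omega}\le e$ now yield

$$
|\mathbb E_{M'}F-\mathbb E_PF|\le\big(\|F\|_{L^\omega(M')}+\|F\|_{L^\omega(P)}\big)(3\eta)^{1-1/\omega}=o(L).
$$

Comparing (9) and (12) gives $\log m\ge(1-\varepsilon-o(1))L$. Since $\varepsilon$ can be taken arbitrarily small, (2) follows. $\square$

## 3. Applications

We first record a nonasymptotic version of the single-normal rate of Ouimet (2022). By Lemma 1, $\int p_a\log(p_a/\phi)\le3/a$. Pinsker's inequality and Step 1 above then give

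$$
E(1)\le\sqrt{6\rho}. \tag{13}
$$

### 3.1 The best error exponent for a given number of components

**Theorem 2.** *Let the $a_i$ be equal, and let $d=N^{\theta+o(1)}$ with $\theta\in(1/3,1)$. If*

$$
\log m=(u+o(1))\sqrt{\frac{d^3\log N}{N}}
$$

*for a fixed $u\ge0$, then $E(m)=N^{-b(u)+o(1)}$, where*

$$
b(u):=\max\Big\{0,\ \ \frac12-\theta+\frac{9u^2}{4},\ \ \frac{1-3\theta}{2}+\frac{9u^2}{2}\Big\}.
$$

For $\theta\in(1/3,1/2)$, the case $u=0$ shows that even $\exp(d^{3/2}/\sqrt N)$ components leave the exponent of the bound $d/\sqrt N$ unchanged.

**Proof of Theorem 2.** Take $\eta=N^{-b}$ with a fixed $b>\max\{0,\frac12-\theta\}$. Then $\kappa=N^{k+o(1)}$ with $k:=b+\theta-\frac12>0$, and (H1)–(H3) hold. By (3),

$$
\log m_*(N^{-b})\sim\frac13\sqrt{\min\{4k,\ 2k+\theta\}}\ \sqrt{\frac{d^3\log N}{N}} .
$$

If $b>b(u)$, the coefficient exceeds $u$, so $E(m)\ge N^{-b}$. If $u>0$ and $b(u)>0$, we may take $b$ slightly below $b(u)$. The coefficient is then less than $u$, so $E(m)\le N^{-b}$. In the remaining cases, the upper bound follows from (13) or from $E(m)\le1$. $\square$

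### 3.2 A sharp transition beyond the dimension threshold

By (13), a single normal distribution is asymptotically accurate for balanced parameters when $d^2/N\to0$. The next result describes the opposite case.

**Theorem 3.** *Assume (H1) and $d^2/N\to\infty$, and put $L_*:=\sum_iJ(\sqrt{2\log(\rho)/a_i})$. For every fixed $\varepsilon\in(0,1)$,*

$$
E(m)\to1\quad\text{if }\log m\le(1-\varepsilon)L_*,\qquad\qquad E(m)\to0\quad\text{if }\log m\ge(1+\varepsilon)L_* .
$$

*Moreover, $L_*/\sqrt d\to\infty$.*

The theorem applies, for example, to multinomial posteriors with a flat prior and comparable cell counts. For these, no method that returns a mixture of $e^{O(\sqrt d)}$ normal distributions is accurate in total variation once $d^2/N\to\infty$. At the far end of the range, the uniform distribution on the simplex has $L_*\sim\frac d2\log\log d$.

**Proof of Theorem 3.** For every fixed $\eta\in(0,1)$, the hypotheses of Theorem 1 hold with a small enough $c_0$. Since $\rho\le d+1$, we have $R^2=2\log\rho+O(1)$. By (1) and the continuity of $J$, it follows that $L\sim L_*$. Thus $\log m_*(\eta)\sim L_*$ for every fixed $\eta$, which gives both limits. The last assertion follows from (4). $\square$

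## Appendix A. Estimates for gamma, Dirichlet and normal distributions

The first lemma compares $p_a$ with $\phi$. Its cubic term is the gamma counterpart of the leading correction in Theorem 1 of Ouimet (2022).

**Lemma 1.** *Let $a\ge1$ and $\lambda:=\log(p_a/\phi)$. There is $\vartheta\in(0,1/(12a))$ such that, for $z>-\sqrt a$ and $x:=-z/\sqrt a$,*

$$
p_a(z)=\frac{e^{-\vartheta}}{\sqrt{2\pi}\,(1-x)}\,e^{-z^2G(x)/2}, \tag{14}
$$

$$
\lambda(0)=-\vartheta,\qquad\lambda'(z)=\frac{z^2-1}{\sqrt a+z},\qquad(\log p_a)''(z)=-\frac{a-1}{(\sqrt a+z)^2}, \tag{15}
$$

$$
\lambda(z)\le\frac{z^3-3z}{3\sqrt a}+\frac2a . \tag{16}
$$

**Proof.** Stirling's formula gives (14), and differentiation gives (15). The derivative of $\lambda(z)-(z^3-3z)/(3\sqrt a)$ is $z(1-z^2)/(\sqrt a(\sqrt a+z))$. It is nonnegative for $z\le-1$, nonpositive for $z\ge1$, and at most $2/a$ in absolute value in between. This proves (16). $\square$

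The next lemma gives the bound $\bar e_i\le1$ in Step 3. It holds along arbitrary sequences, and hence uniformly in the variables $i$ and $t$ of that step.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. Let $R\to\infty$ and $t/R\to1$, and let $a\ge1$ vary arbitrarily. With $s:=\exp(-(1-\varepsilon)J(R/\sqrt a))$, we eventually have $s\,p_a(-st)\le\phi(t)$.*

**Proof.** Write $\tau:=R/\sqrt a$, $J:=J(\tau)$ and $x:=st/\sqrt a=x(\tau)e^{\varepsilon J}t/R$. If $x\ge1$, the density vanishes. Otherwise, by (14), $s\le1$ and $-\log(1-x)=x+x^2G(x)/2$, it suffices to show that

$$
(1-1/a)\,s^2G(x)\ge1+2x/t^2 . \tag{17}
$$

By passing to subsequences, we may assume that $\tau$ has a limit in $[0,\infty]$.

- If $\tau\to0$, then $x\sim3J$, $\log G(x)\sim2J$ and $1/a=o(J)$. The logarithms of the two sides of (17) are $(2\varepsilon+o(1))J$ and $o(J)$.
- If the limit is positive and finite, then $a\to\infty$ and eventually $x\ge x(\tau)$. The left side is at least $(1-1/a)e^{2\varepsilon J}$, and the right side tends to $1$.
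- If $\tau\to\infty$, then eventually $x\ge1$. $\square$

The following lemma transfers estimates from independent variables to the law $P$ of Step 3. Its density ratio argument is classical; see Diaconis and Freedman (1987).

**Lemma 3.** *Assume (H1) and $d\to\infty$. For $I\subseteq\{1,\dots,d\}$, the density of $(z_i)_{i\in I}$ under $P$ is at most $D_I\prod_{i\in I}p_{a_i}$. Here $D_I\le C\sqrt d$ always, $D_I\le C$ if $|I|\le\lceil d/2\rceil$, and $D_I\le1+C/d$ if $|I|=1$. Moreover, if $\int f_i\,p_{a_i}=0$ and $k\ge2$, then*

$$
\Big\|\sum_{i=1}^df_i(z_i)\Big\|_{L^k(P)}\le Ck\bigg\{\Big(\sum_i\int f_i^2\,p_{a_i}\Big)^{1/2}+\Big(\sum_i\int|f_i|^k\,p_{a_i}\Big)^{1/k}\bigg\}. \tag{18}
$$

**Proof.** Let $\gamma_a$ be the density of $Y_a$, and put $N_I:=N-\sum_{i\in I}a_i$. The vector $(NX_i)_i$ has the law of independent gamma variables conditioned to have sum $N$. We may therefore take $D_I=\sup\gamma_{N_I}/\gamma_N(N)$. Stirling's formula gives

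$$
\gamma_N(N)\ge\frac{e^{-1/(12N)}}{\sqrt{2\pi N}},\qquad\sup\gamma_a\le\min\Big\{1,\frac1{\sqrt{2\pi(a-1)}}\Big\}.
$$

The three bounds on $D_I$ follow.

Under the product law, (18) is Rosenthal's inequality, whose constant is $O(k)$ (Johnson, Schechtman and Zinn, 1985). To obtain it under $P$, split the sum into two halves and use $D_I\le C$ for each half. $\square$

The last two lemmas concern normal laws. Lemma 4 is used in Steps 2 and 5, and Lemma 5 yields (8).

**Lemma 4.** *Let $V\ge1$, $0\prec\Sigma\preceq VI$, $\Sigma v=Vv$ and $\boldsymbol\mu\perp v$, where $v=0$ is allowed. Put $Q:=\mathrm{Normal}(\boldsymbol\mu+v,\Sigma)$ and $Q_0:=\mathrm{Normal}(\boldsymbol\mu,\Sigma)$. Under $Q$, the variable $\log(dQ_0/d\Phi)$ has mean*

$$
\mathcal K(Q)-\frac{|v|^2}{2V}\ge\Big(1-\frac1V\Big)\mathcal K(Q)
$$

*and variance at most $2V\mathcal K(Q)$.*

**Proof.** The relative entropy of $Q$ with respect to $Q_0$ is $|v|^2/(2V)$, and $\mathcal K(Q)\ge|v|^2/2$. This gives the assertion on the mean. At the point $\boldsymbol\mu+v+\Sigma^{1/2}\xi$ with $\xi\sim\Phi$, the variable equals a constant plus

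$$
\tfrac12\xi^\top(\Sigma-I)\xi+\xi^\top\big(\Sigma^{1/2}\boldsymbol\mu+(V^{1/2}-V^{-1/2})v\big).
$$

Its variance is thus at most $\frac12\operatorname{tr}(\Sigma-I)^2+V|\boldsymbol\mu+v|^2$. It remains to apply $(u-1)^2\le2V(u-1-\log u)$, valid for $0<u\le V$, to each eigenvalue of $\Sigma$. $\square$

**Lemma 5.** *If $t\ge2$, $\mu\in\mathbb R$ and $\log\sigma^2\le(t^2-4)/3$, then*

$$
\frac{\phi_\sigma(t+\mu)}{\phi(t)}\ge1+(t^2-1)\log\sigma-t\mu-\frac{\mu^2}2 .
$$

**Proof.** Put $u:=\log\sigma^2$. Since $e^y\ge1+y$,

$$
\frac{\phi_\sigma(t+\mu)}{\phi(t)}=e^u\exp\Big(\frac{t^2}2-\frac{3u}2-\frac{(t+\mu)^2}{2e^u}\Big)\ge e^u\Big(1+\frac{t^2}2-\frac{3u}2\Big)-\frac{(t+\mu)^2}2 .
$$

The first term on the right is convex for $u\le(t^2-4)/3$. It therefore lies above its tangent at $0$, which is $1+t^2/2+(t^2-1)u/2$. $\square$

## Appendix B. Normal mixtures for the gamma density

This appendix constructs the one-dimensional mixtures used in Step 2. Given a finite mixing measure $\nu$, we define the *cost* of the mixture $\int\phi_\sigma(\cdot-\mu)\,d\nu(\mu,\sigma)$ to be $\int\log(1/\sigma)\,d\nu$.

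The first lemma will be used to represent a remainder of small mass.

**Lemma 6.** *Let $f>0$ be a probability density on $\mathbb R$ such that $(\log f)'$ is $\Lambda^2$-Lipschitz, where $\Lambda\ge1$. Then $f=\mathbb E\,\phi_\sigma(\cdot-\mu)$ for a random pair $(\mu,\sigma)$ with $\sigma\le1$, $\mathbb E\log(1/\sigma)\le\log\Lambda+8$ and $\mathbb E\sigma^{-1/10}\le C\Lambda$.*

**Proof.** Rescale so that $\Lambda=1$, and put $h:=\log f$. The function

$$
g(x):=\int f(y)\,e^{h'(y)(x-y)-(x-y)^2}\,dy
$$

is a mixture of normal densities with variance $1/2$. We have $r(x):=g(x)/f(x)=\int e^{-D(x,y)}\,dy$, where

$$
D(x,y):=h(x)-h(y)-h'(y)(x-y)+(x-y)^2 .
$$

Here $\frac12(x-y)^2\le D\le\frac32(x-y)^2$, $|\partial_xD|\le3|x-y|$ and $|\partial_x^2D|\le3$ almost everywhere. Hence $1\le r\le3$, $|r'|\le6$ and $|r''|\le31$ almost everywhere.

It follows that $f_1:=f-g/6$ lies between $f/2$ and $5f/6$, and that $(\log f_1)'$ is $16$-Lipschitz. Repeat the construction with $f_1$, and continue in the same way. The remainder after $k$ rounds is at most $(5/6)^kf$. On the original scale, we obtain an exact representation with $\sigma=2^{-1/2}4^{-j}/\Lambda$, where the random integer $j\ge0$ satisfies $\mathbb P(j\ge k)\le(5/6)^k$. The two bounds follow from $\mathbb Ej\le5$ and $4^{1/10}<6/5$. $\square$

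The second lemma perturbs $\phi$ at almost no cost, by a bounded function that stays essentially below $z^2-1$. It is needed for the exact constant in (3).

**Lemma 7.** *For $\varepsilon,\delta\in(0,1/4)$, there are a bounded smooth even function $b$ and a number $W>0$ with the following properties. The function $(b+W)\phi$ is a normal mixture with mass $W$, cost at most $2\varepsilon$ and all $\sigma\in[1/2,1]$. Moreover,*

$$
b(z)\le(1-\delta)z^2-1+3\delta\qquad\text{and}\qquad|b''|\le C_\varepsilon,
$$

*where $C_\varepsilon$ does not depend on $\delta$.*

**Proof.** Let $\psi(x):=\cosh(x)e^{-\varepsilon x^2/2}$. For $h>0$, put

$$
c_h:=\int\psi(hz)\phi(z)\,dz,\qquad b_h(z):=\frac{2(\psi(hz)-c_h)}{(1-\varepsilon)h^2},\qquad W_h:=\frac{2c_h}{(1-\varepsilon)h^2}.
$$

Then $(b_h+W_h)\phi$ has mass $W_h$ and is a mixture of two normal densities with variance $(1+\varepsilon h^2)^{-1}$. Its cost is at most $\varepsilon c_h/(1-\varepsilon)$. As $h\to0$, we have $c_h\to1$ and $b_h(0)\to-1$.

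Since $\psi''$ is an even Schwartz function with $\psi''(0)=1-\varepsilon$,

$$
|b_h''|\le C_\varepsilon\qquad\text{and}\qquad b_h''(z)\le2+C_\varepsilon\min\{(hz)^2,(hz)^{-2}\}.
$$

The sum of the last minimum over dyadic values of $h$ is bounded uniformly in $z$. Take

$$
b:=\frac{1-2\delta}{k}\sum_{j=k+1}^{2k}b_{2^{-j}},
$$

and define $W$ by the same combination of the $W_h$. For large $k$, we have $b''\le2(1-\delta)$ and $b(0)\le-1+3\delta$, and the cost is at most $2\varepsilon$. Since $b'(0)=0$, the lemma follows. $\square$

**Proposition 1.** *For every $\varepsilon>0$ there is $R_0$ with the following property. For all $R\ge R_0$ and $a\ge1$, there is a random pair $(\mu,\sigma)$ with $0<\sigma\le R$ such that $q:=\mathbb E\,\phi_\sigma(\cdot-\mu)$ satisfies*

$$
\int(\sqrt q-\sqrt{p_a})^2\le\frac{\varepsilon e^{-R^2/2}}{a},\qquad\int(1+z^2)|q-p_a|\le\frac{\varepsilon e^{-R^2/2}}{\sqrt a}, \tag{19}
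$$

*and*

$$
\mathbb E\log(1/\sigma)\le(1+\varepsilon)J(R/\sqrt a),\qquad\mathbb E\sigma^{-1/10}\le R . \tag{20}
$$

**Proof.** It suffices to treat sequences with $R\to\infty$ along which $\tau:=R/\sqrt a$ has a limit in $[0,\infty]$. We may assume that $\varepsilon<1/4$, and it is enough to prove (20) with $1+C\varepsilon$ for an absolute constant $C$. Write $p:=p_a$. The number $\delta\in(0,\varepsilon/4)$ below is fixed before taking the limit.

*A completion procedure.* Let $g$ be a normal mixture with all $\sigma\le1$, and put $y:=\log(p/g)$. Suppose that, for some $T\in[1,\sqrt a)$ and a constant $\Lambda\ge(1-T/\sqrt a)^{-1}$,

$$
y>0\qquad\text{and}\qquad|y'|+|y''|\le\Lambda y\qquad\text{on }[-T,\infty). \tag{21}
$$

Set $f:=p-g=p(1-e^{-y})$ on $[-T,\infty)$. Extend $\log(f/\phi)$ affinely to the left, keeping it continuously differentiable.

By (21), the first two derivatives of $\log(1-e^{-y})$ are bounded by $\Lambda$ and $\Lambda+\Lambda^2$, respectively. By (15), $(\log f)'$ is therefore $4\Lambda^2$-Lipschitz. Since $\lambda'(-T)\ge0$, we also have

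$$
f(z)\le f(-T)\,\frac{\phi(z)}{\phi(T)}\,e^{\Lambda|z+T|},\qquad z\le-T . \tag{22}
$$

By Lemma 6, $f$ is a normal mixture with cost at most $(\log\Lambda+9)\int f$.

Let $q$ be $g+f$ normalized to have mass one. Note that $g+f=p$ on $[-T,\infty)$. Normalization increases the errors in (19) by at most a bounded factor, so it suffices to estimate them for $g+f$ on $(-\infty,-T)$. In Cases 1 and 2, the scales used in $g$ are bounded below, and hence $\mathbb E\sigma^{-1/10}=O(1)$.

*Case 1: $\tau\to0$.* Take $b$ from Lemma 7. Put $T:=R+1$, $v:=\frac23(1+\varepsilon)\tau$, $s:=(1+v)^{-1/2}$ and

$$
g(z):=(1-3\delta v)\,\phi_s(z)\Big(1+\frac v2\,b(z/s)\Big).
$$

As soon as $vW\le2$, this is a normal mixture with mass $1-3\delta v$ and cost at most $(1+2\varepsilon)v/2$. The inequality $\log(1+u)\le u$ gives

$$
\frac2v\,y(z)\ge z^2-1+\frac2v\lambda(z)-b(z/s)+6\delta . \tag{23}
$$

By (15), $\lambda/v\to0$ uniformly on compact sets, and

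$$
\lambda(z)\ge-\frac2{\sqrt a}-\frac{|z|^3\,\mathbf 1\{z<0\}}{3(\sqrt a-T)},\qquad z\ge-T .
$$

Thus $z^2-1+2\lambda(z)/v\ge\varepsilon z^2/2-2$ on $[-T,\infty)$.

Choose $z_0>0$ with $\varepsilon z_0^2/4\ge2+\sup b$. For $|z|\ge z_0$, the right side of (23) is at least $\varepsilon z^2/4+6\delta$. For $|z|\le z_0$, Lemma 7 shows that it is at least $\delta z^2+3\delta-o(1)$. Hence

$$
y\ge\tfrac12\delta v(1+z^2)\qquad\text{on }[-T,\infty).
$$

On the same interval, (15) and Lemma 7 give $|y'|+|y''|\le C_\varepsilon v(1+z^2)$. So (21) holds with $\Lambda=C_\varepsilon/\delta$.

We claim that

$$
|p-\phi|+|g-\phi|+f\le\frac{C|z|^3}{\sqrt a}\,e^{\Lambda|z+T|}\phi(z),\qquad z\le-T . \tag{24}
$$

Indeed, $p\le\phi$ there by (16). If $z\ge-\sqrt a/2$, then $|\lambda|\le C|z|^3/\sqrt a$ by (15), and otherwise $|z|^3/\sqrt a\ge1$. This bounds the first term. The second is at most $Cvz^2\phi$. These two bounds control $f(-T)$, so (22) bounds the third.

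Using (24) and $(\sqrt u-\sqrt\phi)^2\le(u-\phi)^2/\phi$, we find that the two errors in (19) are $O(T^6\phi(T)/a)$ and $O(T^5\phi(T)/\sqrt a)$. Since $T=R+1$, this proves (19).

It also shows that $\int f=3\delta v+o(v)$. The cost of $f$ is therefore at most $4\delta v(\log(C_\varepsilon/\delta)+9)$, which is at most $\varepsilon v$ for small $\delta$. As $v/2\sim(1+\varepsilon)J(\tau)$, (20) follows.

*Case 2: $\tau\to\tau_0\in(0,\infty)$.* Fix $x_1\in(x(\tau_0),1)$ and $s\in(0,1)$ such that

$$
s^{-2}>G(x_1)\qquad\text{and}\qquad\log(1/s)\le(1+\varepsilon)J(\tau_0).
$$

The constants $c,C$ in this case do not depend on $\delta$. Put $T:=x_1\sqrt a$ and

$$
g(z):=(1-\delta)\int_{-1/\delta}^{1/\delta}\phi_s(z-\mu)\,\phi_{\sqrt{1-s^2}}(\mu)\,d\mu .
$$

This mixture has mass at least $1-2\delta$ and cost at most $\log(1/s)$.

Since $g\le(1-\delta)\phi$, we eventually have $y\ge\delta/2$ on any fixed compact set. Since $g(z)\le\phi_s((|z|-1/\delta)_+)$, equation (14) gives $y\ge cz^2$ for $z\ge-T$ with $|z|\ge C/\delta$. Therefore $y\ge c\delta^3(1+z^2)$ on $[-T,\infty)$.

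In terms of the conditional law of $\mu$ given $z$,

$$
(\log g)'=\frac{\mathbb E[\mu\mid z]-z}{s^2},\qquad(\log g)''=\frac{\operatorname{Var}(\mu\mid z)}{s^4}-\frac1{s^2}.
$$

Together with (15), this gives $|y'|+|y''|\le C\delta^{-2}(1+z^2)$. So (21) holds with $\Lambda=C\delta^{-5}$.

We have $T^2/s^2\ge T^2G(x_1)\ge(1+c)R^2$. To the left of $-T$, the density $p$ is bounded by $p(-T)\le Ce^{-T^2G(x_1)/2}$ and vanishes below $-\sqrt a$. Using (22) for $f$ and the normal tail bound for $g$, we get, for some $c'>0$,

$$
\int_{-\infty}^{-T}(1+z^2)(p+g+f)=O\big(e^{-(1+c')R^2/2}\big). \tag{25}
$$

Since $a=O(R^2)$ and $(\sqrt q-\sqrt p)^2\le|q-p|$, this implies (19). Also $\int f\le3\delta$, so the cost of $f$ is at most $3\delta(\log(C\delta^{-5})+9)$. For small $\delta$ this is at most $\varepsilon J(\tau_0)$, which proves (20).

*Case 3: $\tau\to\infty$.* Let $B\sim\mathrm{Beta}(a,R^2-a)$ be independent of $Y_{R^2}$. The beta–gamma identity $Y_a\overset{\mathrm{law}}=BY_{R^2}$ gives

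$$
Z_a\overset{\mathrm{law}}=\frac{B(R^2+RZ_{R^2})-a}{\sqrt a}.
$$

Replace $Z_{R^2}$ by the mixture from Case 2 with $\tau_0=1$, and call its scale variable $\sigma'$. The result is a normal mixture with $\sigma=B\tau\sigma'\le R$. The weighted error from (25) is multiplied by at most $CR^4$. Since $a\le R^2$, (19) holds.

Finally, $\log a-1\le\mathbb E\log Y_a\le\log a$ for $a\ge1$, so $\mathbb E\log(1/B)\le2\log\tau+1$. Therefore

$$
\mathbb E\log(1/\sigma)\le\log\tau+O(1)=(1+o(1))J(\tau).
$$

Moreover, $\mathbb EB^{-1/10}=\mathbb EY_a^{-1/10}/\mathbb EY_{R^2}^{-1/10}\le CR^{1/5}$, which gives the second part of (20). $\square$
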